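\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Proof of Royen's Integral Representations for\\
Convolutions of Non--Central Multivariate Gamma Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Royen (2007) expressed the distribution function of a convolution of $\Gamma_p(\alpha_k,\Sigma_k,\Delta_k)$--distributions, $\alpha_k>0$, $\Sigma_k>0$, by three different integrals over $(-\pi,\pi]^p$. We prove the three formulas simultaneously, for the whole range of parameters in his theorem, from a geometric series, one matrix factorization and Cauchy's integral formula. Multiple series, estimates of their coefficients and Laguerre polynomials are not needed. For a single distribution, the same argument in $p-1$ variables gives his integrals over $(-\pi,\pi]^{p-1}$.
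\end{abstract}

\section{Introduction}

Throughout, $|A|$ is the determinant and $\|A\|$ the spectral norm of a square matrix $A$, $\etr A=\exp(\tr A)$, and $A>0$ means that $A$ is real, symmetric and positive definite. A prime denotes transposition without conjugation. We write $\cC_p=(-\pi,\pi]^p$, $g_\alpha(x)=e^{-x}x^{\alpha-1}/\Gamma(\alpha)$ and $G_\alpha(x)=\int_0^xg_\alpha(\xi)\,d\xi$. A Laplace transform (L.t.) is always an absolutely convergent integral.

Let $\alpha_1,\ldots,\alpha_n>0$, let $\Sigma_1,\ldots,\Sigma_n>0$, and let $\Delta_1,\ldots,\Delta_n$ be real $p\times p$--matrices. The convolution of the $\Gamma_p(\alpha_k,\Sigma_k,\Delta_k)$--distributions has the density $f$ on $(0,\infty)^p$ with the L.t.
\begin{equation}\label{eq:lt}
\widehat f(t_1,\ldots,t_p)=\prod_{k=1}^n|I+\Sigma_kT|^{-\alpha_k}
\etr\bigl(-\Sigma_kT(I+\Sigma_kT)^{-1}\Delta_k\bigr),
\end{equation}
where $T=\diag(t_1,\ldots,t_p)$, $t_j\ge0$. Its distribution function is
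\begin{equation}\label{eq:F}
F(x_1,\ldots,x_p)=\int_0^{x_1}\!\!\cdots\int_0^{x_p}f(\xi_1,\ldots,\xi_p)\,d\xi_p\cdots d\xi_1 .
\end{equation}
As in Royen (2007), $f$ may change sign. Its existence comes out of the proof (see remark~\ref{rem:ex}). The usual assumption that the $\Delta_k$ have non--negative eigenvalues will play no role. The main statistical example is the joint distribution of the diagonal elements of a positive semi--definite quadratic form in a normal random matrix whose columns are independent and have a common non--singular covariance matrix.

The main theorem of Royen (2007), restated as theorem~\ref{th:main} in section~4, gives three integrals over $\cC_p$ for $F$, here called types (a), (b) and (c). The original proof writes $\widehat f$ in three ways, expands each form into a $p$--fold power series, inverts the series term by term and sums it again by the orthogonality of the functions $e^{im\varphi}$. These steps rest on a coefficient estimate from Royen (1991). For types (a) and (c) they also rest on the identification of the terms with Laguerre functions and on a uniform bound for Laguerre polynomials. The series argument is used again for type (b) in Royen (2016), with $n=1$, and in Royen (2024), in the central case with $p=1$. The latter paper refers for multivariate versions to Royen (2013), which we have not seen. For the place of these formulas among other methods for quadratic forms see the survey of Ahmed et al.\ (2026).

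The present proof does not expand $\widehat f$. It computes the L.t.\ of the asserted integral, and the result is Cauchy's formula for $\widehat f$ in the variables
\[
h(t_j)=\frac{a+bt_j}{1+t_j}.
\]
This is section~2. The passage to these variables, including the non--central factor, follows from a single factorization of $I+\Sigma T$ in section~3. The three types are the cases $(a,b)=(0,1)$, $(1,0)$ and $(1,-1)$, and they need no separate arguments. Besides the theorems of Fubini and Cauchy we use only the uniqueness theorem: two functions on $(0,\infty)^p$ whose L.t.\ exist and coincide for all sufficiently large $t_1,\ldots,t_p$ are equal almost everywhere. Section~5, which is not needed for the main theorem, treats the $(p-1)$--variate integrals for $n=1$.

The formulas, the three substitutions, the generators and their L.t.\ (\ref{eq:kernel}) are all due to Royen (2007), and the device of comparing transforms only for large $t_j$ occurs there and in Royen (2016). Bilinear substitutions and contour integrals are classical in the Laguerre method of Laplace inversion, see Weeks (1966) and Lyness and Giunta (1986). For univariate quadratic forms, common derivations of several series expansions are found in Kotz, Johnson and Boyd (1967) and in Casta\~no--Mart\'{\i}nez and L\'opez--Bl\'azquez (2005). What we add is the use of (\ref{eq:kernel}) as a Cauchy kernel in place of the series, and the common treatment of the three types.

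\section{The method}

Fix $\alpha>0$ and real numbers $a\ne b$. For $t\ge0$ put
\begin{equation}\label{eq:h}
z=\frac1{1+t},\qquad h(t)=\frac{a+bt}{1+t}=b+(a-b)z .
\end{equation}
For $x>0$ the series
\[
g_\alpha(x,y)=\sum_{m=0}^\infty g_{\alpha+m}(x)y^m,\qquad
G_\alpha(x,y)=\sum_{m=0}^\infty G_{\alpha+m}(x)y^m
\]
are entire in $y$. For $|by|<1$ we define the generators
\begin{equation}\label{eq:gen}
f_\alpha(x,y)=\frac{g_\alpha(x,\eta)}{1-by},\qquad
F_\alpha(x,y)=\frac{G_\alpha(x,\eta)}{1-by},\qquad
\eta=\frac{(a-b)y}{1-by}.
\end{equation}
In all integrals over a cube, $y_j=re^{i\varphi_j}$.

\begin{theorem}\label{th:method}
Let $r>0$, $|b|r<1$ and $\rho=|a-b|r/(1-|b|r)$. Let $\Phi$ be holomorphic in a neighbourhood of the polydisc $\max|\zeta_j|\le1/r$. If all $t_j>\rho$, then $|h(t_j)|<1/r$, and the function
\begin{equation}\label{eq:f0}
f_0(x_1,\ldots,x_p)=(2\pi)^{-p}\int_{\cC_p}\Phi(y_1^{-1},\ldots,y_p^{-1})\prod_{j=1}^pf_\alpha(x_j,y_j)\,d\varphi_j
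\end{equation}
has the L.t.\ $|I+T|^{-\alpha}\,\Phi(h(t_1),\ldots,h(t_p))$. The integral of $f_0$ over $\prod_j(0,x_j]$ is given by the right side of (\ref{eq:f0}) with $F_\alpha$ in place of $f_\alpha$.
\end{theorem}

\begin{proof}
Let $|y|=r$ and $t>\rho$. Then $|\eta|\le\rho$, $\rho z<1$ and
\[
r|h(t)|\le|b|r+(1-|b|r)\rho z<1 .
\]
The series for $f_\alpha(x,y)$ is dominated term by term by $g_\alpha(x,\rho)/(1-|b|r)$. This majorant is free of $y$, and its L.t.\ at $t$ is finite, since $g_{\alpha+m}$ has the L.t.\ $z^{\alpha+m}$. Hence integration in $x_j$, over a bounded interval or against $e^{-t_jx_j}$, commutes with the summations and with the integration over $\cC_p$. This gives the last assertion, and also
\begin{equation}\label{eq:kernel}
\int_0^\infty e^{-tx}f_\alpha(x,y)\,dx=\frac{z^\alpha}{(1-by)(1-\eta z)}=\frac{z^\alpha}{1-yh(t)} .
\end{equation}
With $\zeta_j=y_j^{-1}$, the L.t.\ of $f_0$ is therefore $|I+T|^{-\alpha}$ times
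\begin{equation}\label{eq:cauchy}
(2\pi)^{-p}\int_{\cC_p}\Phi(\zeta_1,\ldots,\zeta_p)\prod_{j=1}^p\frac{\zeta_j\,d\varphi_j}{\zeta_j-h(t_j)}
=\Phi(h(t_1),\ldots,h(t_p)),
\end{equation}
by Cauchy's formula on the circles $|\zeta_j|=1/r$.
\end{proof}

\section{One representation for the $\Gamma_p(\alpha,\Sigma,\Delta)$--Laplace transform}

For $\Sigma>0$ the three types are defined by the following table.
\begin{equation}\label{eq:table}
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\text{type}&(a,b)&B&A=I+aB\\ \hline
\text{(a)}&(0,1)&\Sigma-I&I\\
\text{(b)}&(1,0)&\Sigma^{-1}-I&\Sigma^{-1}\\
\text{(c)}&(1,-1)&2(I+\Sigma)^{-1}-I&2(I+\Sigma)^{-1}
\end{array}
\end{equation}
In each row $A>0$ and $A\Sigma=\Sigma A=I+bB$, and the next lemma uses nothing else about $B$. For a real matrix $\Delta$ put
\begin{equation}\label{eq:E}
E=\frac{A\Delta\Sigma A}{a-b}=\frac{(I+aB)\Delta(I+bB)}{a-b},\qquad
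c=|A|^\alpha\etr(-aA^{-1}E).
\end{equation}

\begin{lemma}\label{le:lt}
Let $t_1,\ldots,t_p\ge0$ and $H=\diag(h(t_1),\ldots,h(t_p))$. Then $|I+BH|>0$ and
\begin{multline*}
|I+\Sigma T|^{-\alpha}\etr\bigl(-\Sigma T(I+\Sigma T)^{-1}\Delta\bigr)\\
=c\,|I+T|^{-\alpha}\,|I+BH|^{-\alpha}\etr\bigl(H(I+BH)^{-1}E\bigr).
\end{multline*}
\end{lemma}

\begin{proof}
From $H(I+T)=aI+bT$ we get
\begin{equation}\label{eq:fact}
(I+BH)(I+T)=(I+aB)+(I+bB)T=A(I+\Sigma T).
\end{equation}
Thus $|I+BH|=|A|\,|I+\Sigma T|/|I+T|>0$, which settles the determinants. By (\ref{eq:fact}) and $H-aI=(b-a)T(I+T)^{-1}$,
\begin{align*}
H(I+BH)^{-1}-aA^{-1}&=A^{-1}(H-aI)(I+BH)^{-1}\\
&=(b-a)A^{-1}T(I+\Sigma T)^{-1}A^{-1}.
\end{align*}
Multiply by $E$ and take traces. The right side becomes $-\tr(\Sigma T(I+\Sigma T)^{-1}\Delta)$, which settles the exponentials.
\end{proof}

\section{The integral representations}

We state the theorem in the notation of Royen (2007). Let $\alpha=\sum_k\alpha_k$, let $v>0$ be a scale factor, and define $B_k$, $D_k$ and $F_\alpha$ by one of the rows
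\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c@{\quad}c@{\quad}c@{\quad}c}
\text{type}&B_k&D_k&F_\alpha(x,y)\\ \hline
\text{(a)}&v\Sigma_k-I&\Delta_k(I+B_k)&\frac1{1-y}G_\alpha\bigl(x,\frac y{y-1}\bigr)\\
\text{(b)}&(v\Sigma_k)^{-1}-I&(I+B_k)\Delta_k&G_\alpha(x,y)\\
\text{(c)}&2(I+v\Sigma_k)^{-1}-I&\frac12(I+B_k)\Delta_k(I-B_k)&\frac1{1+y}G_\alpha\bigl(x,\frac{2y}{1+y}\bigr)
\end{array}
\]
The last column is (\ref{eq:gen}) for the three pairs $(a,b)$. With $Y=\diag(y_1,\ldots,y_p)$ let
\begin{align*}
K&=\prod_{k=1}^n\etr\bigl(\pm(Y+B_k)^{-1}D_k\bigr)\,|I+B_kY^{-1}|^{-\alpha_k},\\
J&=(2\pi)^{-p}\int_{\cC_p}K\prod_{j=1}^pF_\alpha(vx_j,y_j)\,d\varphi_j ,
\end{align*}
with the minus sign for type (a) and the plus sign otherwise. For $\|X\|<1$ the power $|I+X|^{-\alpha_k}$ means $\etr(-\alpha_k\log(I+X))$, with the logarithm given by its power series. This is the holomorphic branch with the value $1$ at $X=0$, and it is the positive power if $X$ is real. Finally, $\lambda_{\min}$ and $\lambda_{\max}$ are the smallest and the largest of all eigenvalues of $\Sigma_1,\ldots,\Sigma_n$.

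\begin{theorem}[Royen, 2007]\label{th:main}
Let $\alpha_k>0$, $\Sigma_k>0$ and $\Delta_k$ be as in (\ref{eq:lt}). Let $v>0$ and $r>\beta:=\max_k\|B_k\|$, and for types (a) and (c) let also $r<1$. Then for all $x_1,\ldots,x_p>0$ the function $F$ in (\ref{eq:F}) satisfies
\begin{align}
F&=J&&\text{for type (a)},\label{eq:a}\\
F&=J\prod_{k=1}^n\etr(-\Delta_k)\,|I+B_k|^{\alpha_k}&&\text{for type (b)},\label{eq:b}\\
F&=J\prod_{k=1}^n\etr\bigl(-\tfrac12\Delta_k(I-B_k)\bigr)\,|I+B_k|^{\alpha_k}&&\text{for type (c)}.\label{eq:c}
\end{align}
The inequality $\beta<1$ holds for type (a) if $v<2/\lambda_{\max}$, for type (b), where it is not required, if $v>1/(2\lambda_{\min})$, and for type (c) for every $v>0$.
\end{theorem}

\begin{proof}
The eigenvalues of $B_k$ are $v\lambda-1$, $(v\lambda)^{-1}-1$ or $(1-v\lambda)/(1+v\lambda)$, where $\lambda$ runs through those of $\Sigma_k$. This proves the last sentence. By (\ref{eq:lt}), $F$ is unchanged when all $\Sigma_k$ and all $x_j$ are multiplied by $v$, so we may assume $v=1$.

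Form $E_k$ and $c_k$ from $\alpha_k,\Sigma_k,\Delta_k$ by (\ref{eq:E}). Inserting $(a,b)$ shows that $E_k=\pm D_k$ and that $c=\prod_kc_k$ is the factor of $J$ in (\ref{eq:a})--(\ref{eq:c}). With $Z=\diag(\zeta_1,\ldots,\zeta_p)$, the function
\begin{equation}\label{eq:Phi}
\Phi(\zeta_1,\ldots,\zeta_p)=\prod_{k=1}^n|I+B_kZ|^{-\alpha_k}\etr\bigl(Z(I+B_kZ)^{-1}E_k\bigr)
\end{equation}
is holomorphic for $\beta\max|\zeta_j|<1$, because there $\|B_kZ\|<1$. Moreover $\Phi(y_1^{-1},\ldots,y_p^{-1})=K$. Since $\beta<r$ and $|b|r<1$, theorem~\ref{th:method} applies. For all $t_j>\rho$ the function $cf_0$ thus has the L.t.\ $c\,|I+T|^{-\alpha}\Phi(h(t_1),\ldots,h(t_p))$, which is $\widehat f$ by lemma~\ref{le:lt}. Hence $f=cf_0$ almost everywhere, and integration gives $F=cJ$.
\end{proof}

The proof of the main theorem is complete. Three remarks cover statements which accompany it in Royen (2007).

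\begin{remark}\label{rem:ex}
The existence of $f$ need not be assumed: for type (c), $cf_0$ is a real integrable function with the L.t.\ (\ref{eq:lt}) for all $t_j\ge0$. Indeed, $g_{\alpha+m}=g_\alpha*g_m$ for $m\ge1$ gives
\[
g_\alpha(\cdot,\eta)=g_\alpha+\eta\,g_\alpha*e^{(\eta-1)x},
\]
and $\eta=2y/(1+y)$ satisfies $\operatorname{Re}\eta\le2r/(1+r)<1$ for $|y|=r$. So $f_\alpha(\cdot,y)$ has an integrable majorant free of $y$, and (\ref{eq:kernel}) holds for all $t\ge0$. So does (\ref{eq:cauchy}), because $|h|\le1<1/r$. The function $f_0$ is real since $\varphi\mapsto-\varphi$ conjugates the integrand.
\end{remark}

\begin{remark}
Royen also writes $F_\alpha(x,y)$ as the power series in $y$ whose $m$--th coefficient is the integral over $(0,x]$ of the function with the L.t.\ $z^\alpha h^m$. This agrees with (\ref{eq:gen}). The function $F_\alpha(x,y)=\sum_lG_{\alpha+l}(x)(a-b)^ly^l(1-by)^{-l-1}$ is holomorphic for $|by|<1$, and its $m$--th Taylor coefficient is
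\[
\sum_{l=0}^m\binom ml(a-b)^l\,b^{m-l}\,G_{\alpha+l}(x),
\]
whose derivative has the L.t.\ $z^\alpha(b+(a-b)z)^m=z^\alpha h^m$.
\end{remark}

\begin{remark}\label{rem:W}
Let $W=\diag(w_1,\ldots,w_p)>0$. The substitution of $W\Sigma_kW$, $W\Delta_kW^{-1}$, $W^{-2}T$ for $\Sigma_k$, $\Delta_k$, $T$ conjugates both $\Sigma_kT$ and $\Delta_k$ by $W$, and so leaves (\ref{eq:lt}) unchanged. Hence theorem~\ref{th:main} also gives $F$ with $W\Sigma_kW$, $W\Delta_kW^{-1}$ and $w_j^2x_j$ in place of $v\Sigma_k$, $\Delta_k$ and $vx_j$.
\end{remark}

\section{The $(p-1)$--variate integrals for a single $\Gamma_p(\alpha,\Sigma,\Delta)$--distribution}

Let $n=1$ and $p\ge2$. In this case the dependence of $\Phi$ on one variable can be inverted directly, so Cauchy's formula is needed only in the others. We use the non--central gamma distribution function
\[
\cG_\alpha(x,y)=e^{-y}\sum_{m=0}^\infty G_{\alpha+m}(x)\frac{y^m}{m!},
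\]
extended to complex arguments by $\Gamma(\gamma)G_\gamma(x)=x^\gamma\int_0^1e^{-x\tau}\tau^{\gamma-1}d\tau$. Powers of scalars are principal values.

Choose a type and a scale matrix $W$ as in remark~\ref{rem:W}, and form $B$, $E$, $c$ by (\ref{eq:table}) and (\ref{eq:E}) from $W\Sigma W$ and $W\Delta W^{-1}$. The index $pp$ indicates deletion of the last row and column. Write
\[
B=\begin{pmatrix}B_{pp}&s\\ s'&s_0\end{pmatrix},\qquad
R=(Y_{pp}+B_{pp})^{-1},\qquad u=\begin{pmatrix}Rs\\-1\end{pmatrix},
\]
and define the following functions of $y_1,\ldots,y_{p-1}$:
\begin{gather*}
y_0=s'Rs-s_0,\qquad q=u'Eu,\qquad P=1-ay_0,\qquad Q=1-by_0,\\
K_\alpha=\etr(RE_{pp})\,|I+B_{pp}Y_{pp}^{-1}|^{-\alpha},\\
L(x)=P^{-\alpha}e^{aq/P}\,\cG_\alpha\Bigl(\frac PQ\,x,\ \frac{(a-b)q}{PQ}\Bigr).
\end{gather*}
At $P=0$, which can occur only for type (b), $L$ is defined by continuity.

\begin{theorem}[Royen, 2007]\label{th:red}
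Let $\alpha>0$, $\Sigma>0$ and $r>\|B\|$, with $r<1$ for types (a) and (c). Then the $\Gamma_p(\alpha,\Sigma,\Delta)$--distribution function is
\begin{equation}\label{eq:red}
F(x_1,\ldots,x_p)=\frac c{(2\pi)^{p-1}}\int_{\cC_{p-1}}L(w_p^2x_p)\,K_\alpha\prod_{j=1}^{p-1}F_\alpha(w_j^2x_j,y_j)\,d\varphi_j .
\end{equation}
\end{theorem}

The three pairs $(a,b)$ give formulas (38), (39) and (40) of Royen (2007). For type (a) his $q$ is the negative of ours.

\begin{proof}
By remark~\ref{rem:W} we may take $W=I$. As in Royen's proof, we start from the formulas for the determinant and the inverse of a partitioned matrix,
\[
|Y+B|=|Y_{pp}+B_{pp}|\,(y_p-y_0),\qquad
(Y+B)^{-1}=\begin{pmatrix}R&0\\0&0\end{pmatrix}+\frac{uu'}{y_p-y_0}.
\]
The matrix $Y+B$ is invertible for every complex $y_p$ with $|y_p|>\|B\|$, so $|y_0|\le\|B\|$. With $\zeta=1/y_p$ the two formulas give, for $\Phi$ from (\ref{eq:Phi}) and $|\zeta|\le1/r$,
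\[
\Phi(y_1^{-1},\ldots,y_{p-1}^{-1},\zeta)=K_\alpha\,(1-y_0\zeta)^{-\alpha}\exp\frac{q\zeta}{1-y_0\zeta};
\]
the branches agree because they do at $\zeta=0$.

We have $\operatorname{Re}Q\ge1-|b|r>0$. Put $\kappa=P/Q$ and $\mu=(a-b)q/Q^2$. Since $(1+t)(1-y_0h(t))=Q(\kappa+t)$ and $aQ-bP=a-b$, we obtain for large $t$
\[
z^\alpha\,\Phi(y_1^{-1},\ldots,y_{p-1}^{-1},h(t))=K_\alpha\,Q^{-\alpha}e^{bq/Q}(\kappa+t)^{-\alpha}e^{\mu/(\kappa+t)} .
\]
This is the L.t.\ of $K_\alpha\,\ell(x)$, where
\[
\ell(x)=Q^{-\alpha}e^{bq/Q}e^{-\kappa x}\sum_{m=0}^\infty\frac{\mu^mx^{\alpha+m-1}}{m!\,\Gamma(\alpha+m)} .
\]
The quantities $K_\alpha$, $y_0$, $q$ and $1/Q$ are bounded on $\cC_{p-1}$. So the absolute values of the terms of $K_\alpha\ell(x)$ have a sum at most $Cx^{\alpha-1}e^{Cx}$, with $C$ free of $\varphi$, and Fubini's theorem applies. By (\ref{eq:kernel}), Cauchy's formula in the first $p-1$ variables and lemma~\ref{le:lt}, the function
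\[
\frac c{(2\pi)^{p-1}}\int_{\cC_{p-1}}\ell(x_p)\,K_\alpha\prod_{j=1}^{p-1}f_\alpha(x_j,y_j)\,d\varphi_j
\]
has the L.t.\ $\widehat f$ for all large $t_j$. It therefore equals $f$ almost everywhere.

It remains to integrate $\ell$. For $P\ne0$, termwise integration gives
\[
\int_0^x\ell(\xi)\,d\xi=Q^{-\alpha}\kappa^{-\alpha}e^{bq/Q+\mu/\kappa}\,\cG_\alpha(\kappa x,\mu/\kappa)=L(x).
\]
Here $bq/Q+\mu/\kappa=aq/P$. Also $Q^\alpha\kappa^\alpha=P^\alpha$, because $Q=1$ for type (b), while $P$ and $Q$ have positive real parts for the other types. The left side is continuous in $(y_0,q)$, which covers $P=0$. This proves (\ref{eq:red}).
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Ahmed, M., Ghazal, M., Mahadi, M. and Al--Naffouri, T.Y. (2026). Quadratic forms in Gaussian random variables: theoretical results and applications, arXiv:2605.09577.

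Casta\~no--Mart\'{\i}nez, A. and L\'opez--Bl\'azquez, F. (2005). Distribution of a sum of weighted noncentral chi--square variables, \textit{Test} \textbf{14}, 397--415.

Kotz, S., Johnson, N.L. and Boyd, D.W. (1967). Series representations of distributions of quadratic forms in normal variables. I. Central case, \textit{Annals of Mathematical Statistics} \textbf{38}, 823--837.

Lyness, J.N. and Giunta, G. (1986). A modification of the Weeks method for numerical inversion of the Laplace transform, \textit{Mathematics of Computation} \textbf{47}, 313--322.

Royen, T. (1991). Expansions for the multivariate chi--square distribution, \textit{Journal of Multivariate Analysis} \textbf{38}, 213--232.

Royen, T. (2007). Integral representations for convolutions of non--central multivariate gamma distributions, arXiv:0704.0539.

Royen, T. (2013). Some representations for convolutions of multivariate gamma distributions, \textit{Far East Journal of Theoretical Statistics} \textbf{45}, 21--49.

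Royen, T. (2016). Non--central multivariate chi--square and gamma distributions, arXiv:1604.06906.

Royen, T. (2024). An integral over $(0,\pi)$ for the distribution function of a sum of independent gamma random variables and for quadratic forms of Gaussian variables, arXiv:2412.12937.

Weeks, W.T. (1966). Numerical inversion of Laplace transforms using Laguerre functions, \textit{Journal of the ACM} \textbf{13}, 419--429.

\endgroup
\end{document}
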